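# On Global Optimality, Dynamic Range and Lower Bounds on the Active Manifold of $L_1$ over $L_2$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-phase methods for $L_1/L_2$ minimization first identify the active manifold, that is, the support, and then run a Newton-type method on it. The known guarantees for the second phase are local.

In this paper, we study how far they can be strengthened for the least-squares loss with rational data. We assume that the support of a global minimizer is given and that the Hessian along the manifold is positive definite there. First, we compute a global minimizer exactly in time $R^3\,\mathrm{poly}(\mathcal L,\log R)$, where $\mathcal L$ is the input length and $R$ is a given bound on the dynamic range of that minimizer. For nonnegative signals, polynomial time suffices. Second, for arbitrary signals, we construct instances with $O(k^4)$ variables whose optimal manifold contains $2^k$ local minimizers, all with positive definite Hessians and dynamic range $2^{O(k)}$. Finally, we deduce that the problem remains NP-hard when the manifold is known. Under the Exponential Time Hypothesis, the factor $R^3$ cannot be replaced by $R^{\delta_0}$, for an absolute constant $\delta_0>0$.

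**Index Terms.** Sparse recovery, active manifold, dynamic range, global optimization, computational complexity.

## I. Introduction

The ratio of the $L_1$ and $L_2$ norms is a scale-invariant measure of sparsity that performs well with coherent sensing matrices [2], [3], [4]. We consider the model
$$
\min_{\mathbf x\in\mathcal X}\;F(\mathbf x):=\gamma\frac{\|\mathbf x\|_1}{\|\mathbf x\|_2}+\frac12\|A\mathbf x-\mathbf b\|_2^2, \tag{1}
$$
where $\gamma>0$, $\mathcal X$ is $\mathbb R^n$ or $\mathbb R^n_+$, and the ratio equals $1$ at the origin.

Stationary points of (1) can be computed by ADMM$_p$ [5] and ADMM$_p^+$ [6]. Building on partial smoothness [7], [8], Tao, Zhang and Xia [1] showed that, under a nondegeneracy condition, these methods identify the support of their limit in finitely many steps. They proposed a two-phase framework whose second phase minimizes $F$ on the identified support by a semismooth Newton method. Their guarantee for this phase is fast convergence to a critical point at which the reduced Hessian is positive definite [1, Theorem 5]. Later subspace methods [9], [10] remove the nondegeneracy condition, and they also target stationary points.

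Global minimization of (1) is strongly NP-hard, as shown by Tao, Zhang and Zhao [11]. Their partition reductions encode the combinatorial choice in the support, so they do not address the difficulty that remains after identification.

### A. Motivation

For $L_0$ regularization, knowing the optimal support reduces the problem to linear least squares. For (1), the reduced problem is still nonconvex. Moreover, when $\mathcal X=\mathbb R^n$, a support of size $s$ defines a manifold with $2^s$ connected components.

Suppose that the first phase returns exactly the support of the global minimizer, and that the Hessian condition of [1, Theorem 5] holds there. Can the second phase be improved to return the global minimizer efficiently? We show that the answer depends on the *dynamic range*, the ratio of the largest to the smallest nonzero magnitude. This quantity has previously been studied in connection with recovery quality [4], [11].

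### B. This paper

For the upper bound, we guess three scalars approximately and solve a convex Lasso-type problem. The guesses may be too coarse to locate the minimizer of (1). Nevertheless, the *dual* solution has the correct signs, and the signs reduce (1) to an algebraic system in three unknowns. The eigenvalue observation behind this step parallels the theory of local minimizers on spheres [12]. Searching a grid over a few nonconvex directions is an idea from Vavasis [13].

For the lower bound, the same observation is an obstacle, since it leaves no room for many independent double wells. We instead place exponentially many minimizers along a single, almost flat, curved valley of $F$.

Several earlier constructions are related. Quadratic programming is NP-hard with one negative eigenvalue [14]. Lasso paths can have exponentially many sign patterns [15], and Sharma [16] recently used such paths to prove that tuning the Lasso is hard. Our setting additionally requires the optimum to be a smooth local minimizer of (1), with no entry at a kink. For this we adapt the reflection and Hadamard-product factorizations used for cyclic polytopes by Bogomolov, Fiorini, Maksimenko and Pashkovich [17], who build on [18].

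### C. Contribution

1. **Global minimization on the manifold.** Given a support and a bound $R$, we list all minimizers on that manifold with positive definite Hessian and dynamic range at most $R$, in time $R^3\,\mathrm{poly}(\mathcal L,\log R)$. No assumption on the coherence or conditioning of $A$ is needed (Theorem 1).
2. **Exponentially many minimizers with the optimal support.** For $\mathcal X=\mathbb R^n$, there can be $R^{\Omega(1)}$ such minimizers on instances of length $\mathrm{poly}(\log R)$ (Theorem 2).
3. **Limits of identification.** For $\mathcal X=\mathbb R^n$, the problem is NP-hard even when the global minimizer is unique, has a positive definite Hessian, and has known support. Under the Exponential Time Hypothesis (ETH), the polynomial dependence on $R$ is optimal up to its exponent (Corollary 1).

### D. Organization

Section II fixes notation. Section III presents the algorithm, and Section IV presents the lower bounds. Section V concludes the paper. The longer proofs are in the appendices.

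## II. Preliminary

Bold letters denote vectors, $\mathbf e$ is the all-ones vector, $\|\cdot\|=\|\cdot\|_2$, and $\|\mathbf z\|_M^2=\mathbf z^\top M\mathbf z$. The bracket $[\![\cdot]\!]$ equals $1$ if its argument holds and $0$ otherwise. The data $(A,\mathbf b,\gamma)$ are rational, with total bit length $\mathcal L$. For a nonempty index set $\Lambda$, let
$$
\mathcal M_\Lambda=\{\mathbf x\in\mathcal X:\operatorname{supp}(\mathbf x)=\Lambda\}.
$$

**Definition 1.** A point $\mathbf x\in\mathcal M_\Lambda$ is a *strong minimizer on $\mathcal M_\Lambda$* if $F|_{\mathcal M_\Lambda}$ has zero gradient and positive definite Hessian at $\mathbf x$. The *dynamic range* of $\mathbf x$ is $\max_{i\in\Lambda}|x_i|/\min_{i\in\Lambda}|x_i|$.

Put $s=|\Lambda|$, $H=A_\Lambda^\top A_\Lambda$ and $\mathbf p=A_\Lambda^\top\mathbf b$, and identify $\mathbf x\in\mathcal M_\Lambda$ with $\mathbf x_\Lambda\in\mathbb R^s$. Write $a=\|\mathbf x\|_1$, $r=\|\mathbf x\|$ and $\boldsymbol\sigma=\operatorname{sign}(\mathbf x)$. The critical points of $F|_{\mathcal M_\Lambda}$ are the solutions of
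$$
(H-cI)\mathbf x+\lambda\boldsymbol\sigma=\mathbf p,\qquad \lambda=\frac\gamma r,\qquad c=\frac{\gamma a}{r^3}. \tag{2}
$$
The Hessian, whose structure is also analyzed in [11], is
$$
H-cI-\frac{\gamma}{r^3}(\mathbf x\boldsymbol\sigma^\top+\boldsymbol\sigma\mathbf x^\top)+\frac{3\gamma a}{r^5}\mathbf x\mathbf x^\top. \tag{3}
$$

**Lemma 1.** At a strong minimizer on $\mathcal M_\Lambda$, the matrix $H-cI$ has at least $s-1$ positive eigenvalues.

*Proof.* On the hyperplane $\mathbf x^\perp$, the quadratic forms of (3) and $H-cI$ agree. ∎

We use three standard facts.

- **(F1)** Suppose that a subset of $\mathbb R^3$ is defined by sign conditions on densely encoded rational polynomials. Then a point in each connected component can be computed in polynomial time. Its coordinates are real algebraic numbers, and such numbers can be compared in polynomial time [19]. "Exact" output refers to this representation.
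- **(F2)** Rational convex quadratic programs can be solved exactly in polynomial time [20].
- **(F3)** Finding a maximum independent set in a graph on $k$ vertices is NP-hard. Under ETH, there is $\delta_1>0$ such that it cannot be done in time $2^{\delta_1k}\mathrm{poly}(k)$ [21].

## III. Global Minimization on the Active Manifold

We begin with the case of known signs.

**Proposition 1.** Given $\Lambda$ and $\boldsymbol\sigma\in\{\pm1\}^s$, one can compute exactly, in time $\mathrm{poly}(\mathcal L)$, a list of solutions of (2) with sign pattern $\boldsymbol\sigma$ that contains every strong minimizer on $\mathcal M_\Lambda$ with this pattern.

*Proof.* See Appendix A. ∎

In particular, the values $\lambda$ and $c$ at a strong minimizer are positive algebraic numbers of polynomial length. Hence they lie in $[2^{-j_0},2^{j_0}]$ for some $j_0=\mathrm{poly}(\mathcal L)$ that does not depend on $\boldsymbol\sigma$.

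**Algorithm 1** (input: the data, $\Lambda$, and an integer $R\ge1$).

1. Set $\varepsilon=1/(20s^2R)$. Compute a rational $\mathbf h$ with $\|\mathbf h\|\le1$ that is within distance $\varepsilon$ of a unit eigenvector for the smallest eigenvalue of $H$.
2. Let $\lambda$ and $c$ range over the numbers $2^j(1+i\varepsilon)$, with integers $|j|\le j_0+1$ and $0\le i<1/\varepsilon$. Let $\tau$ range over the integer multiples of $\varepsilon\gamma/\lambda$ in $[-2\gamma/\lambda,2\gamma/\lambda]$.
3. For each triple, define
$$
\psi(\mathbf x)=\tfrac12\mathbf x^\top(H-cI)\mathbf x-\mathbf p^\top\mathbf x+c(\mathbf h^\top\mathbf x-\tau)^2 .
$$
If $\nabla^2\psi\succ0$, compute the minimizer $\tilde{\mathbf x}$ of $\psi+\lambda\|\cdot\|_1$ on $\mathbb R^s$, and set $\mathbf u=-\nabla\psi(\tilde{\mathbf x})/\lambda$.
4. Whenever $\mathbf u$ has no zero entry, apply Proposition 1 to $\operatorname{sign}(\mathbf u)$. Output all the points obtained.

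**Theorem 1.** Let the data of (1) be rational and let $\Lambda$ be given.

(i) If $\mathcal X=\mathbb R^n$, Algorithm 1 runs in time $R^3\,\mathrm{poly}(\mathcal L,\log R)$. Its output contains every strong minimizer on $\mathcal M_\Lambda$ with dynamic range at most $R$.

(ii) If $\mathcal X=\mathbb R^n_+$, a list of points of $\mathcal M_\Lambda$ that contains every strong minimizer on $\mathcal M_\Lambda$ can be computed in time $\mathrm{poly}(\mathcal L)$.

In either case, if one of these strong minimizers is a global minimizer of (1), then the best point of the list is an exact global minimizer.

*Proof.* See Appendix B. ∎

**Remark 1.** The bound $R$ is part of the input. Algorithm 1 does not certify that $\Lambda$ or $R$ is correct.

## IV. Lower Bounds

Throughout this section, $\mathcal X=\mathbb R^n$. Fix a graph on $k\ge2$ vertices. For $\mathbf w\in\{\pm1\}^k$, define
$$
t(\mathbf w)=\sum_{i=1}^k2^{i-1}w_i,
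$$
$$
J(\mathbf w)=2^{k+1}\Big(\sum_{\text{edges }ij}(1+w_i)(1+w_j)-\sum_i(1+w_i)\Big)+t(\mathbf w).
$$
The map $t$ is a bijection onto the odd integers in $(-2^k,2^k)$. Thus $J$ is an injective, integer-valued quadratic polynomial. Its minimizer $\mathbf w^*$ gives a maximum independent set $\{i:w_i^*=1\}$, because dropping an endpoint of a selected edge decreases the expression in parentheses.

### A. Two Building Blocks

Let $W(y)=2y^2-y^4$. The identity
$$
4|\theta^3|+1-4\theta^2-\theta^4=\max\{W(\theta-1),W(\theta+1)\}
$$
shows that a convex function of $(\theta,\theta^2,\theta^3,\theta^4)$ can have two local minimizers in $\theta$, both away from its kink. The first lemma produces $2^k$ of them from polynomially many absolute values.

**Lemma 2.** In polynomial time one can compute $N=O(k^4)$, a rational $N\times N$ matrix $K\succ0$, a rational polynomial map $\boldsymbol\ell(\theta)=\sum_{i=0}^4\theta^i\boldsymbol\ell_i$, and rational numbers $\delta>0$ and $g_0$ with the following properties. Put
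$$
g(\theta,\mathbf z)=\|\mathbf z\|_1+\tfrac12\|\mathbf z-\boldsymbol\ell(\theta)\|_{K^{-1}}^2 .
$$
For each $\mathbf w$ there is $\boldsymbol\sigma(\mathbf w)\in\{\pm1\}^N$, containing $\mathbf w$ in $k$ fixed positions, such that:

(a) The vector $\mathbf z(\mathbf w):=\boldsymbol\ell(t(\mathbf w))-K\boldsymbol\sigma(\mathbf w)$ satisfies $\sigma_i(\mathbf w)z_i(\mathbf w)\ge k^{-5}/2$ for all $i$.

(b) For all $\theta$ and $\mathbf z$,
$$
\begin{aligned}
g(\theta,\mathbf z)={}&g_0+\delta J(\mathbf w)+W(\theta-t(\mathbf w))\\
&+\tfrac12\|\mathbf z-\boldsymbol\ell(\theta)+K\boldsymbol\sigma(\mathbf w)\|^2_{K^{-1}}
+\big(\|\mathbf z\|_1-\boldsymbol\sigma(\mathbf w)^\top\mathbf z\big).
\end{aligned}
$$

(c) We have $\delta|J(\mathbf w)|\le\frac12$, and $g\ge g_0+1$ whenever $|\theta|\ge2^k+\frac14$. One entry of $\boldsymbol\ell(\theta)$ is $B(2^k+\theta)$ with $B\ge1$.

Moreover, $\|K\|$, $\|K^{-1}\|$, $\|\boldsymbol\ell_i\|$, $1/\delta$ and $|g_0|$ are at most $2^{O(k)}$.

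*Proof.* See Appendix C. ∎

The powers of $\theta$ must be supplied by linear functions of $\mathbf x$. We obtain them from a curved valley in $\mathbb R^6$. For $j=1,\dots,6$, put
$$
\vartheta_j=\frac{(2j-1)\pi}{24},\qquad \mu_j=\tan^2\vartheta_j,\qquad q_j=\frac1{3\cos\vartheta_j}.
$$
Define a polynomial $P$ and a curve $\boldsymbol\xi(y)$, $y\ge0$, by
$$
P(\boldsymbol\xi)=\frac16(\|\boldsymbol\xi\|^2-8)^3+\frac12\sum_j\mu_j(\xi_j-q_j)^2,\qquad
\xi_j(y)=\frac{\mu_jq_j}{\mu_j+y}.
$$

**Lemma 3.** The following statements hold.

(a) $P\ge0$. There is $c_0>0$ such that $P(\boldsymbol\xi)\ge c_0\|\boldsymbol\xi-\boldsymbol\xi(y)\|^2$ whenever $\xi_1=\xi_1(y)$.

(b) As $h\to0$, $P(\boldsymbol\xi(1+h))=O(h^{12})$ and $\nabla P(\boldsymbol\xi(1+h))=O(h^6)$.

(c) There are linear forms $\varphi_1,\dots,\varphi_4$ with algebraic coefficients such that $\varphi_i(\boldsymbol\xi(1+h)-\boldsymbol\xi(1))=h^i+O(h^{i+1})$. The form $\varphi_1$ is a multiple of the first coordinate.

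*Proof.* See Appendix D. ∎

### B. Hard Instances

The cubic term in $P$ arises from the $L_1/L_2$ ratio near an inflection point, and the term $\|\mathbf z\|_1$ in $g$ arises from its numerator. Combining the two lemmas gives the main construction.

**Theorem 2.** There is an absolute integer constant $C$ with the following property. From a graph on $k\ge2$ vertices, one can compute in polynomial time an invertible $A\in\mathbb Q^{n\times n}$ and $\mathbf b\in\mathbb Q^n$, with $n=O(k^4)$, such that for $\gamma=1$ and $\mathcal X=\mathbb R^n$:

(i) The full-support manifold contains $2^k$ strong minimizers with distinct sign patterns and dynamic range at most $2^{Ck}$.

(ii) One of them, $\mathbf x^*$, is the unique global minimizer of (1). Its signs in $k$ fixed positions indicate a maximum independent set.

(iii) Every $\mathbf x$ with $F(\mathbf x)\le F(\mathbf x^*)+2^{-Ck}$ has the sign pattern of $\mathbf x^*$.

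*Proof.* See Appendix E. ∎

**Corollary 1.** Let $\mathcal X=\mathbb R^n$. Suppose that an algorithm receives $(A,\mathbf b,\gamma,\Lambda,R)$ with the promise that (1) has a unique global minimizer $\mathbf x^*$, which is a strong minimizer on $\mathcal M_\Lambda$ with dynamic range at most $R$. It must return either $\operatorname{sign}(\mathbf x^*)$ or a rational $\mathbf x$ with $F(\mathbf x)\le F(\mathbf x^*)+1/R$.

(i) Unless $\mathrm P=\mathrm{NP}$, it cannot run in time $\mathrm{poly}(\mathcal L,\log R)$.

(ii) Under ETH, it cannot run in time $R^{\delta_0}\mathrm{poly}(\mathcal L)$, where $\delta_0>0$ is an absolute constant.

*Proof.* Apply the algorithm to the instance of Theorem 2, with full support and $R=2^{Ck}$. Then $\mathcal L=\mathrm{poly}(k)$, and either output reveals a maximum independent set. Now use (F3), with $\delta_0=\delta_1/C$. ∎

**Remark 2.** All $2^k$ points in Theorem 2 are local minimizers of (1) with the optimal support. Since $F$ is smooth near them, they satisfy the nondegeneracy condition of [1, Theorem 4] as well as the Hessian condition of [1, Theorem 5]. Thus correct identification and both regularity conditions still leave exponentially many nonglobal candidates.

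**Remark 3.** The instances of Theorem 2 are ill-conditioned, and the gap in (iii) is exponentially small. We do not claim strong NP-hardness or hardness of constant-factor approximation. By Theorem 1, a superpolynomial dynamic range is unavoidable in any NP-hardness proof under this promise, unless $\mathrm P=\mathrm{NP}$.

## V. Conclusion

We have quantified what the optimal active manifold contributes to the global solution of the least-squares $L_1/L_2$ model, when the reduced Hessian at the solution is positive definite. For nonnegative signals, it makes the problem polynomially solvable. For arbitrary signals, the problem remains NP-hard but becomes solvable in time polynomial in the input length and a bound on the dynamic range. Under ETH, the best exponent of that bound lies between a positive constant and $3$. Its exact value remains open, as does the existence of a polynomial-time approximation scheme under the promise of Corollary 1.

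## Appendix A. Proof of Proposition 1

Let $\bar{\mathbf x}$ be a strong minimizer with signs $\boldsymbol\sigma$ and parameters $\bar\lambda,\bar c$. By Lemma 1, the symmetric matrix $H-\bar cI$ has rank at least $s-1$. It therefore has a nonsingular principal submatrix indexed by a set $\mathcal J$ with $|\mathcal J|\ge s-1$.

For each of the $s+1$ possible sets $\mathcal J$, take $\lambda$, $c$ and the entry $x_i$ with $i\notin\mathcal J$, if there is one, as unknowns. Express $\mathbf x_{\mathcal J}$ from the rows $\mathcal J$ of the linear equation in (2) by Cramer's rule. Then impose
$$
\det(H_{\mathcal J\mathcal J}-cI)\ne0,\qquad (H-cI)\mathbf x+\lambda\boldsymbol\sigma=\mathbf p,\qquad \sigma_ix_i>0\ \text{ for all }i,
$$
$$
\lambda>0,\qquad \lambda^2\|\mathbf x\|^2=\gamma^2,\qquad \gamma^2c=\lambda^3\boldsymbol\sigma^\top\mathbf x .
$$
After denominators are cleared, these are sign conditions on $O(s)$ polynomials of degree $O(s)$ in at most three variables. Their coefficients can be computed in polynomial time by interpolation.

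The solution set maps continuously and injectively into the set of critical points with signs $\boldsymbol\sigma$. A strong minimizer is an isolated critical point. Hence, for a suitable $\mathcal J$, the point $\bar{\mathbf x}$ comes from a one-point connected component, and (F1) finds it. ∎

## Appendix B. Proof of Theorem 1

Part (ii) is Proposition 1 with $\boldsymbol\sigma=\mathbf e$. For (i), Step 1 takes polynomial time by exact linear algebra over the field generated by the eigenvalue. The grid has $\varepsilon^{-3}\mathrm{poly}(\mathcal L)$ points. Each costs $\mathrm{poly}(\mathcal L,\log R)$ by (F2) and Proposition 1. It remains to show that the right signs occur.

Let $\bar{\mathbf x}$ be a strong minimizer with dynamic range at most $R$, signs $\boldsymbol\sigma$, and parameters $\bar r,\bar\lambda,\bar c$. Since $1\le a/r\le\sqrt s$,
$$
\bar\lambda\le\bar c\,\bar r\le\sqrt s\,\bar\lambda. \tag{4}
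$$
Some grid point satisfies
$$
(1-\varepsilon)\bar\lambda\le\lambda\le\bar\lambda,\qquad
(1-4\varepsilon)\bar c\le c\le(1-3\varepsilon)\bar c,\qquad
|\tau-\mathbf h^\top\bar{\mathbf x}|\le\varepsilon\bar r .
$$
Let $\mathbf h_1$ be the unit eigenvector approximated by $\mathbf h$. Lemma 1 and $H\succeq0$ give $H+\bar c\,\mathbf h_1\mathbf h_1^\top\succeq\bar cI$. Also $\|\mathbf h\mathbf h^\top-\mathbf h_1\mathbf h_1^\top\|\le2\varepsilon$ and $2c\ge\bar c$. Therefore
$$
M:=\nabla^2\psi=H-cI+2c\,\mathbf h\mathbf h^\top\succeq\big((1-2\varepsilon)\bar c-c\big)I\succeq\varepsilon\bar cI .
$$

By (2),
$$
\mathbf d:=\nabla\psi(\bar{\mathbf x})+\lambda\boldsymbol\sigma
=(\lambda-\bar\lambda)\boldsymbol\sigma+(\bar c-c)\bar{\mathbf x}+2c(\mathbf h^\top\bar{\mathbf x}-\tau)\mathbf h,
$$
so (4) gives $\|\mathbf d\|\le7\varepsilon\sqrt s\,\bar\lambda$. The definition of $\mathbf u$ yields
$$
\lambda(\mathbf u-\boldsymbol\sigma)+M(\tilde{\mathbf x}-\bar{\mathbf x})=-\mathbf d .
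$$
Taking the inner product with $\tilde{\mathbf x}-\bar{\mathbf x}$, and using (4) and $\lambda\ge0.95\bar\lambda$, we obtain
$$
\langle\mathbf u-\boldsymbol\sigma,\tilde{\mathbf x}-\bar{\mathbf x}\rangle
\le\frac{\|\mathbf d\|^2}{4\varepsilon\bar c\lambda}\le13\,\varepsilon s\bar r .
$$

Since $\mathbf u\in\partial\|\cdot\|_1(\tilde{\mathbf x})$, each summand on the left satisfies
$$
(u_i-\sigma_i)(\tilde x_i-\bar x_i)=(|\tilde x_i|-\sigma_i\tilde x_i)+(1-\sigma_iu_i)|\bar x_i|\ge(1-\sigma_iu_i)|\bar x_i|\ge0 .
$$
Finally, $|\bar x_i|\ge\bar r/(\sqrt sR)$. Thus $1-\sigma_iu_i\le13/20$ for every $i$, and $\operatorname{sign}(\mathbf u)=\boldsymbol\sigma$. Step 4 then outputs $\bar{\mathbf x}$. ∎

## Appendix C. Proof of Lemma 2

**Step 1: a reflection identity.** Set $w_{k+1}=1$ and $t_i=\sum_{j\le i}2^{j-1}w_j$. Define
$$
m_i=w_it_i=1+\sum_{j<i}2^j[\![w_j=w_i]\!],\qquad y_i=w_{i+1}t_i=w_iw_{i+1}m_i,
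$$
with $y_0=0$. Then $y_k=t(\mathbf w)$ and $m_i=2^{i-1}+y_{i-1}$.

Primes refer to a second vector $\mathbf w'$. With $\pi_i=[\![w_iw_{i+1}\ne w_i'w'_{i+1}]\!]$, we have
$$
(y_i-y_i')^2=(y_{i-1}-y'_{i-1})^2+4\pi_im_im_i' .
$$
Hence $(t(\mathbf w)-t(\mathbf w'))^2=\sum_i\Delta_i$, where $\Delta_i=4\pi_im_im_i'$. Writing $m_im_i'=1+n_i$, we get
$$
\kappa(\mathbf w',\mathbf w):=-W\big(t(\mathbf w)-t(\mathbf w')\big)
=8\sum_i\pi_i+\sum_i\pi_i(24n_i+16n_i^2)+\sum_{i\ne i'}\Delta_i\Delta_{i'} . \tag{5}
$$

**Step 2: a factorization with strict signs.** Let $\mathcal D$ consist of the empty set, the singletons, and all sets
$$
\{i,i+1,j,i',i'+1,j'\}\setminus\{k+1\},\qquad 1\le i,j,i',j'\le k .
$$
It has at most $2k^4$ nonempty members. Consider all subcubes of $\{\pm1\}^k$ obtained by fixing the coordinates in some $D\in\mathcal D$. Let $\boldsymbol\chi(\mathbf w)$ be the vector of their indicators, and put $\boldsymbol\sigma(\mathbf w)=2\boldsymbol\chi(\mathbf w)-\mathbf e$.

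The vector $\boldsymbol\sigma(\mathbf w)$ has $O(k^4)$ entries, which include the constant $1$ and every $w_i$. The sum of its entries does not depend on $\mathbf w$. Any four indices lie in a member of $\mathcal D$, so every polynomial of degree at most four in $\mathbf w$ is a linear function of $\boldsymbol\sigma(\mathbf w)$.

Let $\mathcal K$ be the cone of functions $\boldsymbol\chi(\mathbf w')^\top Z\boldsymbol\chi(\mathbf w)$ with $Z$ entrywise nonnegative. It contains every nonnegative function of $(\mathbf w'_{D'},\mathbf w_D)$ with $D,D'\in\mathcal D$. Expanding $m_i$ and $m_i'$ shows that the last two sums in (5) belong to $\mathcal K$.

Put $d_i=[\![w_i\ne w_i']\!]$, so that $d_{k+1}=0$. The functions $\pi_i+d_{i+1}-d_i$ are nonnegative and belong to $\mathcal K$. Summing them with weights $i$ gives $\sum_ii\pi_i-\sum_id_i\in\mathcal K$. Also $\sum_id_i-[\![\mathbf w_D\ne\mathbf w'_D]\!]\in\mathcal K$ for every $D\in\mathcal D$. Combining these facts with (5),
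$$
\kappa-4k^{-5}\sum_{D\in\mathcal D}[\![\mathbf w_D\ne\mathbf w'_D]\!]\in\mathcal K .
$$
The sum over $D$ equals $\boldsymbol\chi(\mathbf w')^\top(\mathbf e-\boldsymbol\chi(\mathbf w))$. We have therefore found an explicit $Z\ge0$, with entries $2^{O(k)}$, such that
$$
\kappa(\mathbf w',\mathbf w)=\boldsymbol\chi(\mathbf w')^\top\boldsymbol\zeta(\mathbf w),\qquad
\boldsymbol\zeta(\mathbf w)=Z\boldsymbol\chi(\mathbf w)+4k^{-5}(\mathbf e-\boldsymbol\chi(\mathbf w)).
$$

Since $\kappa(\mathbf w,\mathbf w)=0$, we have $\zeta_i(\mathbf w)=0$ when $\chi_i(\mathbf w)=1$. Otherwise $\zeta_i(\mathbf w)\ge4k^{-5}$. Thus $\bar{\mathbf z}(\mathbf w):=k^{-5}\mathbf e-\frac12\boldsymbol\zeta(\mathbf w)$ is linear in $\boldsymbol\sigma(\mathbf w)$ and satisfies
$$
\sigma_i(\mathbf w)\bar z_i(\mathbf w)\ge k^{-5},\qquad
\boldsymbol\sigma(\mathbf w')^\top\bar{\mathbf z}(\mathbf w)=-\kappa(\mathbf w',\mathbf w)+(\text{a function of }\mathbf w). \tag{6}
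$$

**Step 3: the matrix $K$.** Choose a vector $\boldsymbol\nu$ and a polynomial map $\bar{\boldsymbol\ell}$ of degree four, with coefficients $2^{O(k)}$, such that for all $\mathbf w$,
$$
\boldsymbol\sigma(\mathbf w)^\top\boldsymbol\nu=J(\mathbf w),\qquad
\boldsymbol\sigma(\mathbf w)^\top\bar{\boldsymbol\ell}(\theta)=W(\theta-t(\mathbf w)).
$$
The entries of $\bar{\boldsymbol\ell}(t(\mathbf w))$ have degree at most four in $\mathbf w$. Hence
$$
\bar{\boldsymbol\ell}(t(\mathbf w))-\bar{\mathbf z}(\mathbf w)=Y\boldsymbol\sigma(\mathbf w)
$$
for an explicit matrix $Y$ with entries $2^{O(k)}$.

Let $\Pi$ be the orthogonal projector onto the span of all differences $\boldsymbol\sigma(\mathbf w)-\boldsymbol\sigma(\mathbf w')$. The map $\boldsymbol\sigma$ is a multilinear polynomial of degree at most six, and the coefficient vectors of its nonconstant monomials span the same space. So $\Pi$ is rational and computable in polynomial time. The vector $\bar{\boldsymbol\sigma}=(I-\Pi)\boldsymbol\sigma(\mathbf w)$ does not depend on $\mathbf w$.

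By (6), $\boldsymbol\sigma(\mathbf w')^\top Y\boldsymbol\sigma(\mathbf w)$ does not depend on $\mathbf w'$, so $\Pi Y\boldsymbol\sigma(\mathbf w)=\mathbf 0$. With $E=(I-\Pi)Y\Pi$, it follows that
$$
Y\boldsymbol\sigma(\mathbf w)=E\boldsymbol\sigma(\mathbf w)+(I-\Pi)Y\bar{\boldsymbol\sigma}.
$$
Set $\delta=k^{-5}/(2+2\|\boldsymbol\nu\|_1)$ and $\varrho=2\|E\|_F^2/\delta$, and define
$$
K=\delta I+E+E^\top+\varrho(I-\Pi),
$$
$$
\boldsymbol\ell(\theta)=\bar{\boldsymbol\ell}(\theta)+\delta\boldsymbol\nu+E^\top\bar{\boldsymbol\sigma}+\varrho\bar{\boldsymbol\sigma}-(I-\Pi)Y\bar{\boldsymbol\sigma}.
$$
The inequality $2|\mathbf v^\top E\mathbf v|\le\frac\delta2\|\Pi\mathbf v\|^2+\varrho\|(I-\Pi)\mathbf v\|^2$ shows that $K\succeq\frac\delta2I$.

Write $\boldsymbol\sigma=\boldsymbol\sigma(\mathbf w)$. Then $K\boldsymbol\sigma=\delta\boldsymbol\sigma+E\boldsymbol\sigma+E^\top\bar{\boldsymbol\sigma}+\varrho\bar{\boldsymbol\sigma}$, and so
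$$
\mathbf z(\mathbf w)=\bar{\mathbf z}(\mathbf w)+\delta(\boldsymbol\nu-\boldsymbol\sigma).
$$
Together with (6), this proves (a).

Next, $\boldsymbol\sigma^\top E\boldsymbol\sigma=\boldsymbol\sigma^\top E^\top\bar{\boldsymbol\sigma}$. The norm of $\boldsymbol\sigma$, and its inner product with any fixed vector in the range of $I-\Pi$, do not depend on $\mathbf w$. Consequently,
$$
\boldsymbol\sigma^\top\boldsymbol\ell(\theta)-\tfrac12\boldsymbol\sigma^\top K\boldsymbol\sigma=g_1+\delta J(\mathbf w)+W(\theta-t(\mathbf w))
$$
for a constant $g_1$. Expanding the square in (b) proves (b) with $g_1$ in place of $g_0$.

**Step 4: confining $\theta$.** Let $B=2\lceil|g_1|\rceil+2$. Append the two entries $B(2^k\pm\theta)$ to $\boldsymbol\ell$, the diagonal block $I_2$ to $K$, and $(1,1)$ to $\boldsymbol\sigma(\mathbf w)$. Then (a) and (b) still hold, with $g_0=g_1+2^{k+1}B-1$.

Since $|z|+\frac12(z-\ell)^2\ge|\ell|-\frac12$, we have $g\ge2B|\theta|-1$. This is at least $g_0+1$ when $|\theta|\ge2^k+\frac14$. Also $\delta|J|\le\delta\|\boldsymbol\nu\|_1\le\frac12$, which proves (c). The size bounds follow from the formulas above. ∎

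## Appendix D. Proof of Lemma 3

The rational function
$$
\Theta(\omega)=\frac{(1+\omega)^{12}-(1-\omega)^{12}}{(1+\omega)^{12}+(1-\omega)^{12}}=\tanh(12\operatorname{artanh}\omega)
$$
vanishes at infinity. Its poles are $\pm\mathrm i\tan\vartheta_j$, which are simple and have residues $(1+\mu_j)/12$. Since $1+\mu_j=9q_j^2$, we obtain the classical Gauss–Chebyshev expansion
$$
\Theta(\omega)=\frac{3\omega}2\sum_j\frac{q_j^2}{\omega^2+\mu_j}.
$$
Multiplying by $\omega$ and letting $\omega\to\infty$ gives $\|\mathbf q\|^2=8$.

For $\omega\ge0$ and $y=\omega^2$, completing squares yields
$$
\frac12\sum_j\mu_j(\xi_j-q_j)^2+\frac y2\|\boldsymbol\xi\|^2
=\frac12\sum_j(\mu_j+y)(\xi_j-\xi_j(y))^2+4y-\frac{\omega^3}3\Theta(\omega).
$$
With $\rho=8-\|\boldsymbol\xi\|^2$, this becomes
$$
P(\boldsymbol\xi)=\frac{\omega^3}{3}\big(1-\Theta(\omega)\big)-\frac16(\rho-\omega)^2(\rho+2\omega)+\frac12\sum_j(\mu_j+y)(\xi_j-\xi_j(y))^2. \tag{7}
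$$

(a) Take $\omega=\max\{\rho,0\}$. The first two terms of (7) are then nonnegative. Thus $P(\boldsymbol\xi)$ is at least $\mu_1/2$ times the squared distance from $\boldsymbol\xi$ to the curve. The curve is a Lipschitz graph over its first coordinate, because $0<\xi_j'(y)/\xi_1'(y)\le\mu_jq_j/(\mu_1q_1)$. This proves (a).

(b) At $\boldsymbol\xi=\boldsymbol\xi(\omega^2)$ we have $\rho\ge0$. Hence (7) gives
$$
0\le P\le\tfrac13\omega^3(1-\Theta(\omega))=O((\omega-1)^{12}).
$$
Since $P$ is smooth and nonnegative, $\|\nabla P\|^2=O(P)$ near $\boldsymbol\xi(1)$. This gives the gradient bound.

(c) We have $\xi_j(1+h)-\xi_j(1)=\xi_j(1)\sum_{i\ge1}\big(-h/(1+\mu_j)\big)^i$. The numbers $1/(1+\mu_j)$ are distinct and nonzero, so the forms are obtained from a Vandermonde system. For $\varphi_1$, a multiple of the first coordinate suffices. ∎

## Appendix E. Proof of Theorem 2

Let $T=2^{-C_1k}$, where the absolute integer constant $C_1$ is chosen last and sufficiently large. Until that choice, the constants in $O(\cdot)$ and $2^{O(k)}$ are absolute and independent of $C_1$. Put
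$$
c=\tfrac52,\qquad \varepsilon=T^{12},\qquad \eta=T^{10},\qquad U=\tfrac{3c}2\varepsilon^3 .
$$

**Step 1: the instance.** The vector $\mathbf v_0=\frac14(3,1,\dots,1)^\top\in\mathbb R^8$ has unit norm, and $\mathbf e^\top\mathbf v_0=c$. Let $\mathbf v_1,\dots,\mathbf v_6$ be a fixed orthonormal basis of $\{\mathbf e,\mathbf v_0\}^\perp$ with algebraic entries. For $\mathbf x=(\mathbf x',\mathbf x'')\in\mathbb R^8\times\mathbb R^N$, introduce linear coordinates $(\alpha,\beta,\boldsymbol\xi,\mathbf z)$ by
$$
\mathbf x'=\alpha\mathbf v_0+\tfrac47(\beta-c\alpha)(\mathbf e-c\mathbf v_0)+\sqrt\varepsilon\sum_{j=1}^6\xi_j\mathbf v_j,\qquad \mathbf x''=U\eta\,\mathbf z .
$$
Then $\beta=\mathbf e^\top\mathbf x'$ and
$$
r^2=\alpha^2+\tfrac47(\beta-c\alpha)^2+\varepsilon\|\boldsymbol\xi\|^2+\|\mathbf x''\|^2. \tag{8}
$$
Define $\hat\alpha$ and $\hat\beta$ by
$$
\alpha=1-4\varepsilon+\varepsilon^4\hat\alpha,\qquad
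\beta=c+\tfrac{3c}2\varepsilon(\|\boldsymbol\xi\|^2-8)+3cT^{23}\hat\beta .
$$
Let $\hat{\boldsymbol\ell}(\boldsymbol\xi)=\boldsymbol\ell_0+\sum_{i=1}^4T^{-i}\varphi_i(\boldsymbol\xi-\boldsymbol\xi(1))\,\boldsymbol\ell_i$, and set
$$
\Phi(\mathbf x)=\frac c2r^2+\frac{\beta^2}{6c}-\frac{4\beta}3+\Psi(\mathbf x),
$$
$$
\Psi(\mathbf x)=\frac U2\sum_j\mu_j(\xi_j-q_j)^2+U\eta\Big(\hat\alpha^2+\frac12\|\mathbf z-\hat{\boldsymbol\ell}(\boldsymbol\xi)\|^2_{K^{-1}}\Big).
$$

The function $\Phi$ is quadratic, and $\nabla^2\Phi\succeq cI$. By Cholesky factorization, it is a least-squares function up to an additive constant. Its coefficients involve only rationals of polynomial length and finitely many fixed algebraic numbers. Rounding the factorization to polynomially many bits therefore gives, in polynomial time, a rational invertible $A$ and a rational $\mathbf b$ such that
$$
\tfrac12\|A\mathbf x-\mathbf b\|^2=\Phi(\mathbf x)+C_\Phi+\mathcal E(\mathbf x).
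$$
Here $C_\Phi$ is a constant, and $\mathcal E$ is a quadratic polynomial with $|\mathcal E(\mathbf x)|\le T^{47}(1+\sum_i|x_i|^2)$ on $\mathbb C^n$.

For $\mathbf x\neq\mathbf 0$, completing the square in $\beta$ gives
$$
\frac ar+\Phi=f(r)+\frac{\big(\beta-c(4-3/r)\big)^2}{6c}+\frac{a-\beta}r+\Psi, \tag{9}
$$
where
$$
f(r)=\frac c2r^2-\frac c6\Big(4-\frac3r\Big)^2,\qquad f'(r)=\frac{c(r-1)^2(r^2+2r+3)}{r^3}.
$$
Thus $f$ is increasing, and
$$
f(r)=\tfrac c3+\tfrac c4(r^2-1)^3+O((r-1)^4). \tag{10}
$$
We study the rescaled objective $G=(F-C_\Phi-c/3)/(U\eta)$.

**Step 2: localization.** Suppose that $G(\mathbf x)\le g_0+1$. Then $F-C_\Phi\le c/3+U$. Since $\Phi\ge\frac c2r^2-\frac{8c}3+U\eta\hat\alpha^2$, we obtain $r=O(1)$, $\mathcal E=O(T^{47})$ and $\hat\alpha=O(T^{-23})$.

Hence $\alpha=1-4\varepsilon+O(\varepsilon^2)$ and $r\ge1-5\varepsilon$, so that $f(r)\ge c/3-O(\varepsilon^3)$. The other terms of (9) are nonnegative, and $a-\beta\ge\|\mathbf x''\|_1$. Each of those terms, as well as $f(r)-c/3$, is therefore $O(\varepsilon^3)$. This gives $r=1+O(\varepsilon)$ and
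$$
\alpha=1-4\varepsilon+O(\varepsilon^2),\quad \beta=c+O(\varepsilon),\quad \boldsymbol\xi=O(1),\quad \|\mathbf x''\|_1=O(\varepsilon^3). \tag{11}
$$

Whenever (11) holds, $\mathbf x'=\mathbf v_0+O(\sqrt\varepsilon)$ is positive, so $a-\beta=U\eta\|\mathbf z\|_1$. By (8), we also have $r^2=1+\varepsilon(\|\boldsymbol\xi\|^2-8)+O(\varepsilon^2)$. Substituting into (9) and (10) gives
$$
G=\hat\alpha^2+\big(\hat\beta+O(T)\big)^2+\frac{P(\boldsymbol\xi)}\eta+\|\mathbf z\|_1+\frac12\|\mathbf z-\hat{\boldsymbol\ell}(\boldsymbol\xi)\|^2_{K^{-1}}+O(T). \tag{12}
$$

The five main terms of (12) are nonnegative, so each is at most $g_0+2$. It follows that $\hat\alpha$, $\hat\beta$, $\mathbf z$ and $\hat{\boldsymbol\ell}(\boldsymbol\xi)$ have size at most $2^{O(k)}$. By Lemmas 2(c) and 3(c), $|\xi_1-\xi_1(1)|\le2^{O(k)}T$. We can thus write, uniquely,
$$
\boldsymbol\xi=\boldsymbol\xi(1+T\theta)+T^5(0,\boldsymbol\zeta),\qquad \boldsymbol\zeta\in\mathbb R^5,\quad|\theta|\le2^{O(k)}.
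$$
Lemma 3(a) then gives $\|\boldsymbol\zeta\|\le2^{O(k)}$.

In the coordinates $\mathbf u=(\hat\alpha,\hat\beta,\boldsymbol\zeta,\theta,\mathbf z)$, the set $\{G\le g_0+1\}$ therefore lies in a ball $\mathcal B$ of radius $2^{O(k)}$ about the origin. Enlarge $\mathcal B$ so that it contains the unit ball about every point
$$
\mathbf u_{\mathbf w}=(0,0,\mathbf 0,t(\mathbf w),\mathbf z(\mathbf w)).
$$
On $\mathcal B$, the map $\mathbf u\mapsto\mathbf x$ is a diffeomorphism onto its image.

**Step 3: comparison with the model.** Let
$$
Q(\boldsymbol\zeta)=\tfrac12(0,\boldsymbol\zeta)^\top\nabla^2P(\boldsymbol\xi(1))(0,\boldsymbol\zeta),\qquad
G^\circ(\mathbf u)=\hat\alpha^2+\hat\beta^2+Q(\boldsymbol\zeta)+g(\theta,\mathbf z).
$$
The form $Q$ is positive definite by Lemma 3(a) and (b). The bounds (11) hold throughout $\mathcal B$. Taylor expansion about $\boldsymbol\xi(1+T\theta)$, with Lemma 3(b) and (c), gives
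$$
\frac{P(\boldsymbol\xi)}\eta=Q(\boldsymbol\zeta)+O\big(T^2|\theta|^{12}+T|\theta|^6\|\boldsymbol\zeta\|+T|\theta|\|\boldsymbol\zeta\|^2+T^5\|\boldsymbol\zeta\|^3\big),
$$
$$
T^{-i}\varphi_i(\boldsymbol\xi-\boldsymbol\xi(1))=\theta^i+O\big(T|\theta|^{i+1}+T^{5-i}\|\boldsymbol\zeta\|\big),\qquad 1\le i\le4 .
$$
Hence (12) yields
$$
|G-G^\circ|\le2^{O(k)}T\quad\text{on }\mathcal B. \tag{13}
$$

The same bound holds for the first two derivatives wherever $\mathbf z$ has no zero entry. To see this, fix its sign pattern $\boldsymbol\sigma$. Replace $\|\mathbf z\|_1$ by $\boldsymbol\sigma^\top\mathbf z$ and $a$ by $\beta+U\eta\,\boldsymbol\sigma^\top\mathbf z$, and read all squared norms as quadratic polynomials. On the complex ball of twice the radius of $\mathcal B$, the bounds (11) still hold and $r^2=1+O(\varepsilon)$. Both functions are therefore holomorphic there, with $r$ the principal square root. The estimates leading to (13) use only (11), the bound on $\mathcal E$, and vanishing orders of analytic functions, so they remain valid. Cauchy's estimates give the claim.

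**Step 4: the minimizers.** Put $g_{\mathbf w}=g_0+\delta J(\mathbf w)=G^\circ(\mathbf u_{\mathbf w})$. For $|y|\le5/4$ we have $W(y)\ge y^2/3$. Lemma 2(b) and the size bounds thus imply
$$
G^\circ(\mathbf u)\ge g_{\mathbf w}+2^{-O(k)}\|\mathbf u-\mathbf u_{\mathbf w}\|^2\qquad\text{if }|\theta-t(\mathbf w)|\le\tfrac54 . \tag{14}
$$
By Lemma 2(a), $G^\circ$ is a polynomial near $\mathbf u_{\mathbf w}$, and its third derivatives there are at most $2^{O(k)}$. Hence there is a closed ball $\mathcal B_{\mathbf w}$ of radius $2^{-O(k)}$ about $\mathbf u_{\mathbf w}$ on which
$$
\sigma_i(\mathbf w)z_i\ge k^{-5}/4\ \text{ for all }i,\qquad \nabla^2G^\circ\succeq2^{-O(k)}I .
$$

Moreover,
$$
G^\circ\ge g_{\mathbf w^*}+2^{-O(k)}\quad\text{outside }\mathcal B_{\mathbf w^*}. \tag{15}
$$
If $|\theta|\ge2^k+\frac14$, this follows from Lemma 2(c). Otherwise some $t(\mathbf w)$ is within $5/4$ of $\theta$. We then use (14), together with $g_{\mathbf w}\ge g_{\mathbf w^*}+\delta$ for $\mathbf w\ne\mathbf w^*$.

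Now fix $C_1$ so large that the errors of Step 3, and $T$ itself, are negligible against all these margins. Then $G$ has a positive definite Hessian on each $\mathcal B_{\mathbf w}$ and is larger on the boundary than at the center. It has a unique minimizer in $\mathcal B_{\mathbf w}$, which is interior. Denote the corresponding point by $\mathbf x_{\mathbf w}$. Positive definiteness at a critical point is invariant under diffeomorphisms, so $\mathbf x_{\mathbf w}$ is a strong minimizer with sign pattern $(\mathbf e,\boldsymbol\sigma(\mathbf w))$.

The magnitudes of its entries lie between $U\eta k^{-5}/4$ and $1$. This proves (i) for a suitable absolute constant $C$.

By Step 2, (13) and (15), every $\mathbf x$ with $G(\mathbf x)\le G(\mathbf x_{\mathbf w^*})+T$ has its coordinates in $\mathcal B_{\mathbf w^*}$. Thus $\mathbf x^*=\mathbf x_{\mathbf w^*}$ is the unique global minimizer. Its sign pattern contains $\mathbf w^*$, which proves (ii). Increasing $C$ so that $2^{-Ck}\le U\eta T$ proves (iii). ∎
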